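# RANDOM RESTARTS AS THE LIMIT OF INVERSE-FREE CHEBYSHEV–HALLEY METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse-free variants of the Chebyshev–Halley methods replace $(I-\delta L_F)^{-1}$ by $m$ terms of its Neumann series. We ask what they become as $m\to\infty$, for $0<\delta\le1$. For generic complex polynomial systems, and for all polynomials in one variable with simple zeros, every weak limit of a basin of attraction is harmonic for a Markov chain. The chain follows the untruncated method where the series converges, and restarts at random from infinity where it diverges. If the chain is almost surely trapped by an attracting cycle, then the basins converge weakly to its absorption probabilities, and the number of iterations divided by $m$ has a limit law. In one variable the Hausdorff dimension of the Julia sets tends to 2. For the one-step method applied to $x^d-\xi$ we find the limit for all $d\ge2$ and $0<\delta\le1$. There the probability of failure tends to zero, even for parameters at which the untruncated method fails on an open set.

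*Mathematics Subject Classification*: 65H10, 65H05, 37F10.

*Key words and phrases*: Chebyshev–Halley method, Neumann series, basin of attraction, random restart, Julia set.

**1. Introduction.** Consider an equation

$$F(x)=0, \tag{1.1}$$

where $F$ is a twice differentiable operator between Banach spaces. Write

$$\Gamma(x)=F'(x)^{-1},\qquad u(x)=\Gamma(x)F(x),\qquad L(x)=L_F(x)=\Gamma(x)F''(x)u(x).$$

The Chebyshev–Halley methods of Gutiérrez and Hernández [8] iterate the map

$$C(x)=x-u-\tfrac12L(I-\delta L)^{-1}u. \tag{1.2}$$

To avoid the second linear system, Wang and Kou [13] replaced the inverse by $I+\delta L+\delta^2L^2$ and added a corrector. Argyros and George [1] studied the local and semilocal convergence of the resulting method. Keeping $m$ terms of the series gives the one-step and two-step methods

$$C_m(x)=x-u-\tfrac12L\sum_{j=0}^{m-1}(\delta L)^ju, \tag{1.3}$$

$$S_m(x)=z-(I+L)\Gamma F(z)-\theta\,\Gamma F''(x)\big(\Gamma F(z),\Gamma F(z)\big),\qquad z=C_m(x), \tag{1.4}$$

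where $\Gamma$, $u$ and $L$ are evaluated at $x$. The method of [13], which is that of [1] with $\alpha=1$, is $S_3$. Below, $T_m$ stands for either $C_m$ or $S_m$, and $T=T_\infty$ is the same method with the exact inverse.

Does $T_m$ behave like $T$ when many terms are kept? It does along orbits on which the series converges, and the semilocal criteria of [1, 13] confine the iterates to such orbits. Elsewhere the answer is quite different.

For example, Halley's method ($\delta=1/2$) for $x^2-1$ sends the right half-plane to $1$ and the left half-plane to $-1$. Now take any set of positive area in the disc $|x|<1/\sqrt5$. We shall see that, as $m\to\infty$, the method $C_m$ sends half of this set to $1$ and half to $-1$, and needs a number of iterations proportional to $m$.

The reason is that a divergent series throws the iterate out to a distance exponential in $m$, with a rapidly varying phase. Infinity is repelling, so the orbit returns, but the phase has become random. We prove the following for $0<\delta\le1$ and $|\theta|\le2$.

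* For generic polynomial systems, weak limits of the basins of $T_m$ are harmonic for an explicit restart chain. If the chain is almost surely trapped, it determines the limit of the basins and the limit law of the running time (Theorem 2.3).
* For every polynomial in one variable with at least two zeros, all simple, the outcome becomes independent of the starting point on a nonempty open set. The dimension of the Julia set is at least $2-O(1/\log m)$ (Theorem 3.1).
* For $C_m$ and $x^d-\xi$ the limit is explicit, and the probability of failure tends to zero (Theorem 4.1). Thus truncation can repair method (1.2) (Example 4.3).

We have not found this question in the literature. The dynamics of (1.2) on $x^d-1$ is studied in [5, 6]. Methods of growing order were explored numerically by Vrscay [12]. Buff and Henriksen [4] showed that, as the order grows, the Julia sets of König's methods tend to the locus of points having more than one nearest zero. Closest in form are the Hausdorff limits of Julia sets of $z^m+c$ and $z^m+q(z)$, studied by Boyd and Schulz [2] and by Brame and Kaschner [3]. There infinity is attracting, so expelled orbits do not return.

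Our proofs use three known ideas: Koenigs linearization, Poincaré's averaging over a fast phase, and a lattice of inverse branches as in Shishikura [11].

Section 2 treats systems and Section 3 scalar equations. Section 4 contains the examples.

**2. Polynomial systems.** Let $F:\mathbb C^p\to\mathbb C^p$ be a polynomial map of degree $d\ge2$, and let $P$ be its homogeneous part of degree $d$. We assume that the cone $\mathcal O=\{y:\det P'(y)\ne0\}$ is nonempty. Fix $\delta\in(0,1]$ and $\theta\in[-2,2]$. The index $m$ runs through $1,2,\dots,\infty$ and is omitted when $m=\infty$.

Let $\rho(x)$ be the spectral radius of $\delta L(x)$. Among the points where $F'$ is invertible, put

$$\Omega_-=\{\rho<1\},\qquad \Omega_+=\{\rho>1\}.$$

On $\Omega_-$ we have $T_m\to T$ locally uniformly. Define parameters

$$\ell=1-\frac1d,\qquad \zeta_m=\ell-\frac{\ell}{2d}\sum_{j=0}^{m-1}(\delta\ell)^j,$$

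$$\lambda_m=\begin{cases}\zeta_m&\text{for (1.3)},\\ \zeta_m-\zeta_m^d(1+\ell+\theta\ell\zeta_m^d)/d&\text{for (1.4)},\end{cases}\qquad \sigma_m=\log\frac1{\lambda_m}.$$

The sum is at most $d$, so $\ell/2\le\zeta_m<\ell$. Hence $\zeta_m^{d-1}<1/2$ and $|\theta|\zeta_m^d<1$, which gives $0<\lambda_m<\ell$.

We first describe the orbits that come in from infinity. The cone $\mathcal O$ is exhausted by the cones $Q_\varepsilon=\{y:|\det P'(y)|>\varepsilon|y|^{p(d-1)}\}$. Put

$$\varphi_{m,j}(y)=T_m^j(\lambda_m^{-j}y).$$

LEMMA 2.1. *For each $\varepsilon>0$ there are $M$ and $R$, independent of $m$ and $j$, such that the following holds for $y\in Q_\varepsilon$ with $|y|>R$.*

*For $0\le i\le j$, the point $T_m^i(\lambda_m^{-j}y)$ lies in $\Omega_-$, within distance $M$ of $\lambda_m^{i-j}y$. As $j\to\infty$, the maps $\varphi_{m,j}$ converge, uniformly in $m$ and $y$, to locally biholomorphic maps $\varphi_m$ satisfying*

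$$T_m(\varphi_m(y/\lambda_m))=\varphi_m(y). \tag{2.1}$$

*Moreover, $\varphi_{m,j}\to\varphi$ locally uniformly as $m,j\to\infty$.*

*Proof.* Euler's identities $P'(x)x=dP(x)$ and $P''(x)x=(d-1)P'(x)$ give

$$u=x/d+O(1),\qquad L=\ell I+O(1/|x|)\qquad\text{as }x\to\infty\text{ in }Q_{\varepsilon/4}.$$

So for large $x$ we have $\|\delta L\|\le\gamma$ with a fixed $\gamma\in(\delta\ell,1)$, and $\|(\delta L)^j-(\delta\ell)^jI\|\le j\gamma^{j-1}O(1/|x|)$. Summing, we get $C_m(x)=\zeta_mx+O(1)$ uniformly in $m$. Then $\Gamma(x)F(C_m(x))=\zeta_m^dx/d+O(1)$. For both methods it follows that

$$|T_m(x)-\lambda_mx|\le M_0$$

with $M_0$ independent of $m$. Induction on $i$ now proves the first assertion for large $y\in Q_{\varepsilon/2}$, with $M=M_0/(1-\ell)$.

By Cauchy's estimates, for large $R$ we have $\|\varphi_{m,j}'-I\|\le1/2$ on the $M_0$-neighbourhood of $\{y\in Q_\varepsilon:|y|>R\}$. Also $\varphi_{m,j+1}(y)=\varphi_{m,j}(y')$, where $y'=\lambda_m^jT_m(\lambda_m^{-j-1}y)$ satisfies $|y'-y|\le M_0\ell^j$. Thus

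$$|\varphi_{m,j+1}(y)-\varphi_{m,j}(y)|\le\tfrac32M_0\ell^j.$$

This gives the uniform convergence and (2.1). The last assertion follows because $\varphi_{m,j}\to\varphi_{\infty,j}$ locally uniformly for each fixed $j$. ∎

In particular $\det T_m'\not\equiv0$. Hence preimages of null sets under $T_m$ are null, and almost every orbit is defined for all time.

Next we describe a step from $\Omega_+$. Suppose that near some point $\delta L$ has a simple eigenvalue $g$ with $|g|>1$, strictly larger in modulus than all other eigenvalues. Let $\Pi$ be its spectral projection. Summing the geometric series, we find that locally uniformly

$$g^{-m}C_m\to a:=-\frac{g}{2\delta(g-1)}\,\Pi u.$$

Therefore

$$T_m=g^{km}b_m,\qquad b_m\to b\ \text{ locally uniformly}, \tag{2.2}$$

where

$$(k,b)=\begin{cases}(1,\ a)&\text{for (1.3)},\\ (d,\ -(I+L)\Gamma P(a))&\text{for (1.4) with }\theta=0,\\ \big(2d,\ -\theta\,\Gamma F''(x)(\Gamma P(a),\Gamma P(a))\big)&\text{for (1.4) with }\theta\ne0.\end{cases}$$

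Call such a point *regular* if $b\in\mathcal O$ there and the map $x\mapsto(g,[b])\in\mathbb C\times\mathbb P^{p-1}$ is locally biholomorphic there. We shall use the condition

$(\mathcal G)$ Almost every point lies in $\Omega_-$ or is a regular point of $\Omega_+$.

PROPOSITION 2.2. *For $p=1$, condition $(\mathcal G)$ holds whenever $F$ has two distinct zeros. For $p\ge2$, it holds for all $F$ outside a proper algebraic subset of the space of maps of degree at most $d$.*

*Proof.* Let $p=1$. Since $u'=1-L$, the function $g=\delta L$ is constant only if $u$ is affine, that is, only if $F$ has a single zero. So $g$ is a nonconstant rational function and $b$ is a nonzero rational function. This gives $(\mathcal G)$.

Let $p\ge2$. Consider the pairs $(F,x)$ with the following properties:

* $\delta L(x)$ has $p$ distinct eigenvalues $g_i\notin\{0,1\}$, and their ratios have nonzero differentials in $x$;
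* for each $i$, the vector $b_i$ formed from $g_i$ lies in $\mathcal O$, and $(g_i,[b_i])$ is locally biholomorphic at $x$.

These pairs form an open set. It is constructible by Chevalley's theorem, because $b_i$ and the derivatives involved are rational in $F$, $x$ and the eigenvalues. If the set is nonempty, its complement therefore lies in an algebraic hypersurface. Then for generic $F$ almost every $x$ has these properties, and the sets $|g_i|=1$ and $|g_i/g_j|=1$ are null. So it suffices to find one such pair.

Let $B$ be a symmetric bilinear map on $\mathbb C^p$ and let $\eta\in\mathbb C^p$. Suppose $B(\eta,\cdot)$ has distinct nonzero eigenvalues $\mu_i$, with eigenvectors $v_i$ and projections $\Pi_i$. We want:

(a) $\Pi_i\eta\ne0$, and the ratios $\mu_i/\mu_j$ have nonzero differentials in $\eta$;

(b) every $B(v_i,\cdot)$ is invertible.

Property (a) holds for the coordinatewise product with $\eta=(1,2,\dots,p)$. Property (b) holds for $\eta=e_1$ and

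$$B(e_1,e_i)=ie_i\ \ (i\ge1),\qquad B(e_i,e_i)=e_1,\quad B(e_i,e_j)=e_i+e_j\ \ (i,j\ge2,\ i\ne j).$$

Both properties are open and constructible, so some pair $(B,\eta)$ has both.

Differentiate $B(\eta,v_i)=\mu_iv_i$ in a direction $h$. If the derivatives of $\mu_i$ and $[v_i]$ vanish, we get $B(h,v_i)=0$, so $h=0$ by (b). Thus $\eta\mapsto(\mu_i,[v_i])$ is locally biholomorphic.

Take $F(x)=x+\frac12B(x,x)$, adding $(x_1^d,\dots,x_p^d)$ if $d>2$. Let $\Phi$ be the identity, $P$ or $B(P,P)$, according to the three cases in (2.2). The map $\Phi$ is homogeneous and $\det\Phi'\not\equiv0$. After moving $\eta$ slightly, we have $\det\Phi'(v_i)\ne0$ and $\Phi(v_i)\in\mathcal O$ for all $i$.

At $x=\varepsilon\eta$, as $\varepsilon\to0$,

$$(g_i/\varepsilon,[b_i])\to(\delta\mu_i,[\Phi(v_i)])$$

locally uniformly in $\eta$. The limit is locally biholomorphic, so $(F,\varepsilon\eta)$ is a pair of the required kind for small $\varepsilon$. ∎

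Assume $(\mathcal G)$, and put

$$\Delta_m=[t_0,t_0+\sigma_m)+i[0,2\pi).$$

The **restart chain** $(X_n)$ is defined by

$$X_{n+1}=\begin{cases}T(X_n)&\text{if }X_n\in\Omega_-,\\ \varphi(e^tb(X_n))&\text{if }X_n\in\Omega_+.\end{cases}$$

At each restart, $t$ is drawn afresh from the uniform distribution on $\Delta$. The number $t_0$ depends measurably on $X_n$ and is large enough for Lemma 2.1 to apply. By (2.1), changing $t_0$ only slides the restart point along its orbit in $\Omega_-$. It affects neither the law of the visits to $\Omega_+$ nor that of the limit.

The map $(x,t)\mapsto\varphi(e^tb(x))$ is a submersion at regular points. So if $X_0$ has a density, every $X_n$ has one. We say that the chain is *trapped* if it converges to an attracting cycle of $T$ contained in $\Omega_-$. Put

$$\Theta=\frac k\sigma\sum_{n\ge0}\log^+\rho(X_n).$$

Let $x^*$ be a zero of $F$ with $F'(x^*)$ invertible. Then $x^*\in\Omega_-$ and $T_m'(x^*)=0$. Fix a ball $W\Subset\Omega_-$ centred at $x^*$ on which $|T_m(x)-x^*|\le|x-x^*|/2$ for all large $m$. Let $\tau_m(x)$ be the time at which the $T_m$-orbit of $x$ first enters $W$. Then $\mathcal B_m=\mathcal B_m(x^*)=\{\tau_m<\infty\}$ is the basin of $x^*$.

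THEOREM 2.3. *Suppose $(\mathcal G)$ holds, and let $X_0$ have an absolutely continuous law $\mu$.*

(i) *Let $s\ge0$. Every weak\* limit point $\chi\in L^\infty(\mathbb C^p)$ of the functions $\chi_m=e^{-s\tau_m/m}\mathbf 1_{\mathcal B_m}$ satisfies*

$$\chi(x)=\max\{1,\rho(x)\}^{-sk/\sigma}\,\mathbb E[\chi(X_1)\mid X_0=x]\quad\text{a.e.} \tag{2.3}$$

(ii) *Every limit point of $\mu(\mathcal B_m)$ lies between $\mathbb P(X_n\to x^*)$ and $\mathbb P(X_n\to x^*)+\mathbb P(\text{the chain is not trapped})$.*

(iii) *If the chain is almost surely trapped, then $\mu(\mathcal B_m)\to\mathbb P(X_n\to x^*)$. Moreover, the distribution of $\tau_m/m$ under $\mu$ restricted to $\mathcal B_m$ converges weakly to that of $\Theta$ on the event $\{X_n\to x^*\}$.*

*Proof.* We shall use the following fact three times.

$(*)$ Let $U_m\to U$ weak\* in $L^\infty$. Let $\psi_m\to\psi$ locally uniformly be holomorphic maps between open subsets of $\mathbb C^p$, with $\det\psi'\ne0$ a.e. Then $U_m\circ\psi_m\to U\circ\psi$ weak\*.

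Indeed, it suffices to test against continuous functions supported in small balls on which $\psi$ is biholomorphic. After a change of variables, the test densities converge uniformly and have a common compact support.

Pass to a subsequence along which $\chi_m\to\chi$. We have $\chi_m=e^{-s/m}\chi_m\circ T_m$ outside $W$, and $\chi_m=\chi_m\circ T_m=1$ on $W$. Hence $\chi_m\circ T_m\to\chi$ as well. By $(*)$, $\chi=\chi\circ T$ a.e. on $\Omega_-$, which is (2.3) on that set.

Now let $x_0\in\Omega_+$ be regular. Choose a linear functional $\varpi$ with $\varpi(b(x_0))=1$. Near $x_0$ put

$$w_m=k\log g+\frac1m\log\varpi(b_m),\qquad v_m=\frac{b_m}{\varpi(b_m)}.$$

By (2.2), $T_m=e^{mw_m}v_m$, and $(w_m,v_m)$ converges to the locally biholomorphic map $(k\log g,\ b/\varpi(b))$. In view of $(*)$, we need only find the weak\* limit of

$$U_m(w,v)=\chi_m(e^{mw}v).$$

Here $\operatorname{Re}w>0$, and $v$ ranges over a small neighbourhood of $b(x_0)$ in the hyperplane $\varpi=1$. For $p=1$ this hyperplane is a point.

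Take $t_0$ so large that Lemma 2.1 applies to $y=e^tv$ for $t$ near $\overline\Delta$, and that the orbit segments in that lemma avoid $W$. Tile the $w$-plane by the cells

$$Z_{j,l}=\frac1m\,(j\sigma_m+2\pi il+\Delta_m),\qquad j,l\in\mathbb Z.$$

For $w=(j\sigma_m+2\pi il+t)/m\in Z_{j,l}$ with $j\ge0$, we have $e^{mw}v=\lambda_m^{-j}e^tv$. Therefore

$$U_m(w,v)=e^{-sj/m}\chi_m(\varphi_{m,j}(e^tv)).$$

Let $f_1(w)$ and $f_2(v)$ be continuous with compact supports. Then

$$\int_{Z_{j,l}}\!\int U_mf_2\,dv\,dw=|Z_{j,l}|\,e^{-sj/m}I_{m,j},$$

where

$$I_{m,j}=\frac1{|\Delta_m|}\int_{\Delta_m}\!\int\chi_m(\varphi_{m,j}(e^tv))f_2(v)\,dv\,dt.$$

By Lemma 2.1 and $(*)$, as $m,j\to\infty$,

$$I_{m,j}\to\int\overline\chi f_2\,dv,\qquad\text{where }\ \overline\chi(v)=\frac1{|\Delta|}\int_\Delta\chi(\varphi(e^tv))\,dt.$$

On the cells that meet the support of $f_1$, the following hold uniformly: $j\to\infty$, $j/m=\operatorname{Re}w/\sigma+o(1)$, and $f_1$ oscillates by $o(1)$. Summing over these cells, we obtain

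$$U_m\to e^{-s\operatorname{Re}w/\sigma}\,\overline\chi(v)\quad\text{weak*}.$$

By (2.1) and the identity $\chi=\chi\circ T$ on $\Omega_-$, the mean $\overline\chi(v)$ does not depend on $t_0$ for almost every $v$. So at $v=b(x)/\varpi(b(x))$ it equals $\mathbb E[\chi(X_1)\mid X_0=x]$. Since $\operatorname{Re}(k\log g)=k\log\rho$, this proves (i).

Let $\Theta_n$ be the sum of the first $n$ terms of $\Theta$. By (2.3), $Y_n=e^{-s\Theta_n}\chi(X_n)$ is a martingale with values in $[0,1]$ and mean $\int\chi\,d\mu$. Since $\chi=1$ on $W$, we have $Y_n\to e^{-s\Theta}$ on the event $\{X_n\to x^*\}$.

Any other attracting cycle in $\Omega_-$ has a neighbourhood $W'\Subset\Omega_-$, disjoint from $W$, with $T(\overline{W'})\subset W'$. Then $T_m(W')\subset W'$ for large $m$, so $\chi=0$ on $W'$. There are only countably many such cycles. Hence $Y_n\to0$ almost surely on the event that the chain converges to one of them. We conclude that

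$$0\le\int\chi\,d\mu-\mathbb E[e^{-s\Theta};X_n\to x^*]\le\mathbb P(\text{the chain is not trapped}).$$

Every subsequence of $(\chi_m)$ has a weak\* convergent subsequence. So the case $s=0$ gives (ii). The continuity theorem for Laplace transforms gives (iii). ∎

**3. Scalar equations.** Let $p=1$, and let $F$ have $d\ge2$ zeros, all simple. Then $g=\delta L$, and $T$ is a rational map with a repelling fixed point at $\infty$. We can choose $t_0$ so that the restart point has a law $\nu$ independent of $X_n$. Namely, $\nu$ is the image under $\varphi$ of the normalized measure $|y|^{-2}\,dA(y)$ on a fixed annulus $R_0\le|y|<R_0/\lambda$.

Define two kinds of open sets:

* $E\supset\Omega_+$ is the set of points whose $T$-orbit stays in $\Omega_-$ until it lands in $\Omega_+$;
* for an attracting cycle $\mathcal A\subset\Omega_-$, the set $G(\mathcal A)$ consists of the points whose $T$-orbit stays in $\Omega_-$ and converges to $\mathcal A$.

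Put $q=\nu(E)$ and $q(x^*)=\nu(G(x^*))$. We call $T$ *tame* if $E$ and the sets $G(\mathcal A)$ cover almost all of $\mathbb C$.

THEOREM 3.1. *For both methods (1.3) and (1.4), the following hold.*

(i) *We have $q>0$. Every weak\* limit point of $\mathbf 1_{\mathcal B_m(x^*)}$ is almost everywhere equal to a constant $c$ on $E$, and $(1-q)c\ge q(x^*)$.*

(ii) *If $T$ is tame and $q<1$, then the chain is almost surely trapped for every absolutely continuous initial law, and*

$$\mathbf 1_{\mathcal B_m(x^*)}\to\mathbf 1_{G(x^*)}+\frac{q(x^*)}{1-q}\,\mathbf 1_E\quad\text{weak*}.$$

(iii) *The Julia sets satisfy*

$$\dim_HJ(T_m)\ge2-\frac{\log(1/q)+o(1)}{\log m}.$$

*Proof.* (i) The point $\infty$ lies in $J(T)$. By Montel's theorem, every neighbourhood of $\infty$ contains an open set of points whose orbits meet $\Omega_+$. Almost all of these points lie in $E$. By (2.1), $q>0$.

For $s=0$, equation (2.3) says that $\chi=c:=\int\chi\,d\nu$ on $\Omega_+$ and $\chi=\chi\circ T$ on $\Omega_-$. So $\chi=c$ on $E$ and $\chi=1$ on $G(x^*)$. Integrating against $\nu$ gives $c\ge qc+q(x^*)$.

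(ii) Each restart lands in some $G(\mathcal A)$ with probability $1-q$, and otherwise in $E$. So the chain is almost surely trapped. From a point of $E$ it converges to $x^*$ with probability $q(x^*)/(1-q)$. Now apply Theorem 2.3(iii).

(iii) Fix $q'\in(0,q)$, and take $t_0=\log R_0$. The open set of interior points $t\in\Delta$ with $\varphi(e^t)\in E$ has area $q|\Delta|$. In it choose finitely many disjoint closed discs $D_i$, whose union $D$ has area greater than $q'|\Delta|$, with the following properties. For some $n_i$, the map $\Psi=T^{n_i}\circ\varphi\circ\exp$ takes a neighbourhood of $D_i$ through $\Omega_-$ into the regular part of $\Omega_+$. On this neighbourhood $w=k\log(g\circ\Psi)$ is univalent. Such discs exist around almost every point of the open set.

By Lemma 2.1, $\varphi_m\to\varphi$, and $\varphi_m^{-1}(x)=x+O(1)$ near $\infty$, uniformly in $m$. Together with (2.2), this gives, near each $D_i$,

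$$T_m^{n_i+1}(\varphi_m(e^t))=\varphi_m(e^{mw_m(t)}),\qquad w_m\to w\ \text{ uniformly}.$$

For each $i$ and each $\omega\in\sigma_m\mathbb Z+2\pi\sqrt{-1}\,\mathbb Z$ with $(\omega+\overline\Delta)/m\subset w_m(D_i)$, define

$$S:\overline\Delta\to D_i,\qquad S(t)=w_m^{-1}\big((\omega+t)/m\big).$$

By (2.1), $S$ is an inverse branch of an iterate of $T_m$ in the chart $\varphi_m\circ\exp$. For large $m$ these maps are contractions, and the sets $S(D)$ are pairwise disjoint. Their attractor is the closure of the set of fixed points of their compositions. These correspond to repelling periodic points, so the chart maps the attractor into $J(T_m)$.

The distortion of the maps $S$ tends to 1 uniformly. Hence $|S(t)-S(t')|\ge c_S|t-t'|$, where

$$c_S=(1-o(1))\sup|S'|\le K/m$$

and $K$ does not depend on $m$. The sets $S(\Delta)$ cover $D$ up to area $o(1)$. So $\sum c_S^2\ge q'$ for large $m$. For $\beta=2-\log(1/q')/\log(m/K)$ it follows that

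$$\sum c_S^\beta\ge q'(m/K)^{2-\beta}=1.$$

An attractor with disjoint pieces and $\sum c_S^\beta\ge1$ has dimension at least $\beta$ [7, Proposition 9.7]. Letting $q'\to q$ completes the proof. ∎

REMARK 3.2. (a) Suppose $F$ is real, $x^*$ is a real zero, $(x^*,\infty)\subset\Omega_-$, and $T(x)<x$ on this interval. Then $q(x^*)>0$, and so $q<1$.

Indeed, $T(x^*)=x^*$ and $T(x)\to+\infty$ as $x\to+\infty$. So every $x>x^*$ has a larger preimage. A point just to the right of $x^*$ therefore has a backward orbit in $(x^*,\infty)$ increasing to $\infty$. Thus the open set $G(x^*)$ meets every neighbourhood of $\infty$, and (2.1) gives $q(x^*)>0$.

This applies to (1.3) whenever all zeros of $F$ are real, because $0<L\le\ell$ to the right of the largest zero.

(b) If $T$ is hyperbolic and no attracting cycle meets $\{|g|=1\}$, then $T$ is tame, since $J(T)$ has zero area.

(c) Parts (i) and (iii) need neither tameness nor $q<1$. We do not know whether $q<1$ for every polynomial, and we have not verified almost sure trapping for systems with $p\ge2$. All our statements are asymptotic in $m$ and say nothing about the single value $m=3$.

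**4. Examples.** We now take $F(x)=x^d-\xi$ with $\xi\ne0$. Up to a constant factor, this includes Example 3.1 of [1]. By scaling we may assume $\xi=1$.

THEOREM 4.1. *Let $d\ge2$ and $0<\delta\le1$.*

(i) *Let $A\subset E$ have finite positive area. For both methods, the $d$ proportions $|A\cap\mathcal B_m(x^*)|/|A|$ differ from one another by $o(1)$. If $\delta\le2/3$, they stay bounded away from zero for large $m$.*

(ii) *For method (1.3), the chain is almost surely trapped by a zero of $F$, and*

$$\mathbf 1_{\mathcal B_m(x^*)}\to\mathbf 1_{G(x^*)}+\frac1d\,\mathbf 1_E\quad\text{weak*}.$$

*In particular, under any absolutely continuous law of the starting point, the probability that $C_m$ fails to converge to a zero tends to 0.*

*Proof.* Put $w=x^{-d}$. Then $L=\ell(1-w)$ and

$$C(x)=x\,r(L),\qquad r=1-\frac{h}{d-1},\qquad h(L)=L+\frac{L^2}{2(1-\delta L)}.$$

The function $h$ is strictly convex on $(-\infty,1/\delta)$, with $h(0)=0$ and $h'(0)=1$. Also $h(\ell)<d-1$, because $r(\ell)=\zeta>0$. Differentiation gives

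$$C'(x)=\frac{L^2\,[\,1+1/\ell-3\delta+\delta(2\delta-1)L\,]}{2(1-\delta L)^2}, \tag{4.1}$$

$$\frac{xC'(x)}{C(x)}=1+\frac{d(L-\ell)h'(L)}{d-1-h(L)}. \tag{4.2}$$

For $x>1$ we have $0<L<\ell$, so $0<C(x)<x$. The bracket in (4.1) is affine in $L$. It is positive at $L=\ell$, where the right side of (4.1) equals $\zeta$. It is nonnegative at $L=0$ if $\delta\le2/3$ or $d=2$. Hence

$$1<C(x)<x\quad\text{for }x>1,\qquad\text{if }\delta\le2/3\text{ or }d=2. \tag{4.3}$$

(i) Rotation by a $d$th root of unity preserves $E$ and permutes the basins cyclically. So along any subsequence on which the basins converge, the constants in Theorem 3.1(i) coincide. This proves the first claim.

For $C$, Remark 3.2(a) gives $q(x^*)>0$ for every $\delta$. For (1.4) with $\delta\le2/3$ and $x>1$, (4.3) gives $0<F(z)<F(x)$, where $z=C(x)$. Hence

$$T(x)=z-\Big(1+L+\theta L\frac{F(z)}{F(x)}\Big)\frac{F(z)}{F'(x)}<z<x,$$

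and the remark applies again. The second claim now follows from Theorem 3.1(i).

(ii) It suffices to prove the following.

*Claim: almost every point whose $C$-orbit stays in $\Omega_-$ converges to a zero of $F$.*

Indeed, $C$ is then tame, and the zeros are its only attracting cycles in $\Omega_-$. The numbers $q(x^*)$ are positive and equal by symmetry, and their sum is $1-q$. So Theorem 3.1(ii) gives the result.

*Step 1: reduction to real dynamics.* The set $\Sigma=\{x:x^d\in\mathbb R\}\cup\{\infty\}$ is closed and forward invariant. By (4.1) it contains all critical points of $C$. We use three standard facts.

* Every Fatou component is eventually mapped to an attracting basin, a parabolic basin or a rotation domain [10].
* Attracting and parabolic cycles, and boundaries of rotation domains, lie in the closure of the critical orbits [10].
* If the Julia set is not the whole sphere, then almost every orbit in it approaches that closure [9, Theorem 3.9].

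A rotation domain with boundary in $\Sigma$ would contain a whole sector of $\widehat{\mathbb C}\setminus\Sigma$. This is impossible, since each sector has a zero of $F$ on its boundary. So almost every orbit approaches $\Sigma$.

Take such an orbit which stays in $\Omega_-$ and does not converge to a zero. Its limit set $\Lambda\subset\Sigma$ is compact and forward invariant. It lies in $\{|g|\le1\}\cup\{\infty\}$, so $0\notin\Lambda$. It contains no point attracted to a zero.

*Step 2: every finite $x\in\Lambda$ with $x^d>0$ has $L<0$ and $h(L)\ge0$.* By symmetry we may take $x>0$.

Suppose first that $\delta\le2/3$ or $d=2$. By (4.3), the points $x\ge1$ are attracted to 1. If $L<0$ and $h(L)<0$, then $x<1$ and $C(x)>x$. By convexity of $h$, the orbit keeps increasing as long as it is below 1. So it too is attracted to 1.

Suppose now that $\delta>2/3$ and $d\ge3$. Then $|g|\le1$ forces $w\le13/4$. The next value of $w$ is $w^+=w/r^d$, where

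$$r=1-\frac{(1-w)H}{d},\qquad H=1+\frac{L}{2(1-\delta L)}.$$

For $1<w\le13/4$ we have $0<H<1$. So $1<r^d<e^{w-1}<w^2$, and therefore $1/w<w^+<w$.

For $0<w<1$ we have $w^+>w$ and $H\le(1+w)/(2w)$. If also $w\ge4/13$, then

$$1+w^{2/3}+w^{4/3}<\frac{4+5w}{3}\le6w.$$

Consequently,

$$d(1-r)\le\frac{1-w^2}{2w}<3(1-w^{2/3})\le d(1-w^{2/d}).$$

This means that $r^d>w^2$, so $w^+<1/w$.

Thus $|\log w|$ strictly decreases on $[4/13,13/4]\setminus\{1\}$, and this whole interval is attracted to 1. An orbit in $\Lambda$ with $0<w<4/13$ increases until it enters the interval. So in this case $\Lambda$ contains no positive point.

*Step 3: expansion on $\Lambda$.* Let $x\in\Lambda$ be finite and not a pole. By Step 2, either $\ell<L<1/\delta$, or $L<0$ and $h(L)\ge0$. In both cases $(L-\ell)h'(L)>0$. By convexity,

$$(L-\ell)h'(L)\ge h(L)-h(\ell)>h(L)-(d-1).$$

Also $h(L)\ne d-1$, since $C(x)\ne0$. So the quantity (4.2) exceeds 1 if $h<d-1$, and is less than $1-d\le-1$ if $h>d-1$. In either case $|xC'/C|>1$. The poles in $\Lambda$ are simple, and $|xC'/C|$ tends to infinity at them.

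It follows that the spherical derivatives of the iterates of $C$ are unbounded at each point of $\Lambda$. If the orbit of the point lands on the repelling point $\infty$, this holds because it meets no critical point. Otherwise the orbit returns infinitely often to a fixed compact subset of $\Lambda\setminus\{\infty\}$. On that subset $|xC'/C|$ is bounded below by a constant greater than 1, and the metric $|dx|/|x|$ is comparable to the spherical one.

By compactness, there is a radius such that, on the disc of that radius about any point near $\Lambda$, some iterate of bounded order is injective and expands by a factor of at least 2. Our orbit eventually stays near $\Lambda$. Hence discs of a fixed radius about its later points pull back univalently to arbitrarily small neighbourhoods of one of its points, say $x'$. In particular $x'\in J(C)$.

Since $J(C)$ is nowhere dense, a definite proportion of each such disc lies in the Fatou set. By Koebe's distortion theorem, $x'$ is not a Lebesgue density point of $J(C)$. Such points of $J(C)$, together with all their preimages, form a null set. This proves the Claim. ∎

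EXAMPLE 4.2. Consider Halley's method for $x^2-1$, as in the introduction. Here $g=(x^2-1)/(4x^2)$ and $\lambda=1/3$, and $\Omega_+$ contains the punctured disc $0<|x|<1/\sqrt5$.

By Theorem 4.1, $C_m$ divides every subset of positive area of this disc asymptotically equally between the two zeros. By Theorem 2.3, for a starting point $X_0$ with a density on the disc, the number of iterations divided by $m$ converges in law to

$$\Theta\ge\frac{\log|g(X_0)|}{\log3}>0.$$

Finally, $J(C)$ is a straight line, whereas $\dim_HJ(C_m)\to2$.

EXAMPLE 4.3. Method (1.2) can fail on an open set even for $x^2-1$ (compare [6]). We include a short proof for real parameters.

Let $0<\delta<1/2$. By (4.1), $C$ has a purely imaginary critical point $c$ with

$$L(c)=L_0=\frac{3(1-\delta)}{\delta(1-2\delta)},\qquad r(L_0)=1+\frac{3(1-\delta)(3-\delta)}{2\delta^2(2-\delta)}.$$

Its image satisfies

$$L(C(c))=L_1=\frac12+\frac{L_0-1/2}{r(L_0)^2}.$$

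We have $L_1\to1/2$ as $\delta\to0$, and $L_1\to\infty$ as $\delta\to1/2$. Let $\delta_1$ be the first parameter at which $\delta L_1=1$.

On $(0,\delta_1)$ the quotient $C^2(c)/c=r(L_0)r(L_1)$ is continuous. It tends to $+\infty$ at the left end and to $-\infty$ at the right end. So it equals 1 at some parameter, where $c$ lies on a superattracting 2-cycle.

The cycle remains attracting on an open interval of parameters. For all $\delta$ in this interval, method (1.2) fails on a nonempty open set of starting points. By Theorem 4.1, the probability that its truncation $C_m$ fails tends to zero as $m\to\infty$.
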